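# A short convergence proof for dual relaxation with strictly convex separable costs and linear constraints

Claude

*Autonomous unpublished manuscript*

Tseng and Bertsekas proved that Gauss–Seidel relaxation with inexact line search, applied to the dual of a feasible linearly constrained problem, yields the optimal primal solution and the optimal cost. Their cost is separable, strictly convex and lower semicontinuous with a real valued conjugate, and they restrict the order of relaxation. We give a short proof under the same hypotheses on the problem, assuming only that each coordinate is relaxed infinitely often. A local Lyapunov function shows that the primal vectors converge for any order and any steps that do not overshoot. Feasibility and optimality of the limit are then immediate. The proof needs no estimate of the improvement per iteration, and no dual optimal solution need exist.

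*Key words:* Gauss–Seidel relaxation, Fenchel duality, strict convexity, Bregman distance, Lyapunov function.

## 1. Introduction

Let $E$ be an $n\times m$ matrix with columns $E_1,\dots,E_m$, and let $f_j:R\to(-\infty,\infty]$ for $j=1,\dots,m$. The problem studied here is

$$\text{minimize}\quad f(x)=\sum_{j=1}^m f_j(x_j)\qquad\text{subject to}\quad Ex=0. \tag{1}$$

A vector $x$ is *feasible* if $Ex=0$ and $f(x)<\infty$. The two hypotheses of Tseng and Bertsekas [9] are in force throughout.

**Assumption A.** Every $f_j$ is lower semicontinuous and convex, and is strictly convex on the interval where it is finite. Problem (1) has a feasible vector.

**Assumption B.** Every conjugate $g_j(t)=\sup_\xi\{t\xi-f_j(\xi)\}$ is finite on all of $R$.

We use three textbook consequences of these assumptions and no other outside result. First, $g_j$ is convex and continuously differentiable [8, Theorem 26.3 and Corollary 25.5.1]. Second, $f_j$ is the conjugate of $g_j$ [8, Theorem 12.2]. Third, $f_j(\xi)+g_j(t)=t\xi$ when $\xi=\nabla g_j(t)$ [8, Theorem 23.5].

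The dual of (1) is the unconstrained minimization, over price vectors $p\in R^n$, of

$$q(p)=\sum_{j=1}^m g_j(E_j^{\mathrm T}p).$$

To each $p$ corresponds a primal vector $x(p)$, and the gradient $d(p)$ of $q$ is the constraint residual of that vector:

$$x_j(p)=\nabla g_j(E_j^{\mathrm T}p),\qquad d(p)=\nabla q(p)=Ex(p). \tag{2}$$

The definition of $g_j$ gives the weak duality inequality

$$f(z)+q(p)\ge 0\qquad\text{for all feasible } z \text{ and all } p. \tag{3}$$

Thus $q$ is bounded below. Its infimum need not be attained, so the prices generated by a descent method can be unbounded.

The main theorem of [9] states that coordinate relaxation applied to $q$ drives $x(p)$ to the optimal solution of (1) and $q(p)$ to the optimal dual cost. It is proved there for an essentially cyclic order of relaxation and, when $f$ is strongly convex, for cycles of slowly growing length. Nonseparable costs are treated in [10]. Orders in which each coordinate is merely chosen infinitely often are treated in [3] for networks, and by Kiwiel [6] in a framework that allows nonseparable costs. We therefore do not claim such orders as new. Our contribution is the proof.

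The earlier proofs known to us establish feasibility of limit points first and convergence afterwards. In [9] this takes six lemmas, which bound the dual improvement per iteration, the residuals and the primal vectors, and show that the residual being relaxed tends to zero. A shorter route goes through the distance of Bregman [4]. Its form for arbitrary orders, due to Bauschke and Borwein [1], is the closest earlier argument; a concise version for real valued, strongly convex costs is given by Lorenz, Schöpfer and Wenger [7, Theorem 2.7]. One derives a sufficient decrease inequality and deduces that successive primal vectors approach each other. One then separates the constraints that a limit point satisfies from those it violates, and reaches a contradiction at the first iteration that treats a violated one. Under Assumptions A and B alone, this route also requires boundedness of the primal vectors and control of the distance between two varying points near the boundary of the domain of $f$.

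We prove convergence first, which makes all of these steps unnecessary. The Bregman distance to a candidate limit may increase at an iteration, but when it is small, *its sum with the dual cost cannot increase*. To our knowledge this observation is new. The other ingredients are borrowed:

- The use of the distance to a limit point comes from [1, 4], and its expression through the conjugate appears in [7].
- Lemmas 1 and 2 below, which we prove directly, are variants of familiar properties of Bregman functions [1, 5, 6].
- Sorting the numbers $E_j^{\mathrm T}p$ by their finite or infinite limits is a device from [9].
- Trapping a trajectory in a level set is the classical argument of Lyapunov (compare the capture theorem in [2]).

## 2. Algorithm description

The method is that of [9]. Fix $\delta\in(0,1)$ and any $p^0\in R^n$. Iteration $r=0,1,\dots$ produces $p^{r+1}$ from $p^r$ as follows.

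**Relaxation Iteration.** Select an index $s$. If $d_s(p^r)=0$, put $p^{r+1}=p^r$. Otherwise move the $s$th price alone, in the direction of $-d_s(p^r)$, to a point $p^{r+1}$ at which

$$0\le \frac{d_s(p^{r+1})}{d_s(p^r)}\le\delta .$$

Such a point exists. If the ratio stayed above $\delta$ along the whole half-line, $q$ would tend to $-\infty$ there, contrary to (3). By continuity the ratio therefore takes the value $\delta$. In [9] the method halts when $d(p^r)=0$. We regard such a run as continuing with idle iterations in cyclic order.

We need two properties of the iteration. The first is that

$$|d_s(p^{r+1})|\le\delta\,|d_s(p^r)|\qquad\text{if } s \text{ is selected at iteration } r. \tag{4}$$

The second is that the step does not overshoot. Let $u^r=p^{r+1}-p^r$, and let $S^r$ be the closed segment from $p^r$ to $p^{r+1}$. Then

$$u_i^r\,d_i(p)\le0\qquad\text{for all } p\in S^r \text{ and } i=1,\dots,n. \tag{5}$$

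Indeed, $u_i^r=0$ for $i\ne s$. For $i=s$ the inequality holds at both ends of $S^r$, and $d_s$ is monotone along $S^r$ because $q$ is convex.

Our only requirement on the order of relaxation is the following.

**Assumption C.** Each index $1,\dots,n$ is selected infinitely often.

Both order conditions of [9], called C and C′ there, require every index to be selected in each of infinitely many disjoint blocks of iterations. Each of them therefore implies Assumption C.

## 3. Convergence analysis

The argument runs as follows. Lemma 1 shows that a small Bregman distance to a vector $y$ forces $x(p)$ to be near $y$. Lemma 2 finds a $y$ for which this distance tends to zero along a subsequence. Proposition 1 uses (5) to pass to the whole sequence, and Proposition 2 uses (4) to identify $y$.

For $\xi$ with $f_j(\xi)<\infty$, put

$$h_j(\xi,t)=f_j(\xi)+g_j(t)-t\xi .$$

This is a convex, continuously differentiable function of $t$ with derivative $\nabla g_j(t)-\xi$. The second and third facts quoted in Section 1 say that

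$$\inf_t h_j(\xi,t)=0,\qquad h_j(\nabla g_j(t),t)=0. \tag{6}$$

For $y$ with $f(y)<\infty$, the Bregman distance between $y$ and $x(p)$ is the following sum of nonnegative terms:

$$G_y(p)=\sum_{j=1}^m h_j(y_j,E_j^{\mathrm T}p)=f(y)+q(p)-p^{\mathrm T}Ey. \tag{7}$$

**Lemma 1.** *Let $f(y)<\infty$ and $\varepsilon>0$. There is an $\eta>0$ such that $G_y(p)<\eta$ implies $|x_j(p)-y_j|<\varepsilon$ for all $j$.*

**Proof.** Fix $j$ and let $h=h_j(y_j,\cdot)$, so that $h'(E_j^{\mathrm T}p)=x_j(p)-y_j$. It suffices to show that $h$ is bounded away from zero on the set where $|h'|\ge\varepsilon$.

Since $h'$ is continuous and nondecreasing and $h\ge0$, the set where $h'\ge\varepsilon$ is either empty or a half-line $[\tau,\infty)$. On this half-line $h\ge h(\tau)$. Moreover $h(\tau)>0$, since otherwise $\tau$ would minimize $h$ and $h'(\tau)$ would vanish. The set where $h'\le-\varepsilon$ is treated symmetrically. □

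**Lemma 2.** *If $\{q(p^r)\}$ is bounded above, there is a $y$ with $f(y)<\infty$ and $\liminf_{r\to\infty}G_y(p^r)=0$.*

**Proof.** Let $z$ be feasible. Pass to a subsequence along which every $t_j^r=E_j^{\mathrm T}p^r$ has a limit $\tau_j\in[-\infty,\infty]$. For each $j$ we choose $y_j$ so that $h_j(y_j,t_j^r)\to0$ along this subsequence.

If $\tau_j$ is finite, take $y_j=\nabla g_j(\tau_j)$ and use continuity and (6).

If $\tau_j=+\infty$, take $y_j=z_j$. By (7), the numbers $h_j(z_j,t_j^r)\le G_z(p^r)=f(z)+q(p^r)$ are bounded above. A convex function that is bounded above along a sequence tending to $+\infty$ is nonincreasing. Hence $h_j(z_j,t_j^r)$ tends to $\inf_t h_j(z_j,t)$, which is $0$ by (6). The case $\tau_j=-\infty$ is symmetric. □

The next result involves neither the order of relaxation nor the tolerance $\delta$.

**Proposition 1.** *Let Assumptions A and B hold, and let $\{p^r\}$ be any sequence satisfying (5) for all $r$. Then there is a $y$ with $f(y)<\infty$ such that $G_y(p^r)\to0$ and $x(p^r)\to y$.*

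**Proof.** By (5), $q$ is nonincreasing along each segment $S^r$. By (3), $q(p^r)$ thus decreases to a finite limit $\bar q$, and $q\ge\bar q$ on every $S^r$. Take $y$ from Lemma 2, let $b=Ey$, and define

$$W(p)=G_y(p)+q(p)-\bar q .$$

Then $\nabla W(p)=2d(p)-b$ by (7), and

$$0\le G_y\le W\ \text{ on every } S^r,\qquad \liminf_{r\to\infty}W(p^r)=0. \tag{8}$$

Since $d(p)-b=E(x(p)-y)$, Lemma 1 provides an $\eta>0$ such that

$$G_y(p)<\eta\quad\Longrightarrow\quad |b_i|\le2|d_i(p)|\ \text{ for all } i.$$

(The inequality is trivial when $b_i=0$, and otherwise holds once $d_i(p)$ is within $|b_i|/2$ of $b_i$.) Hence, by (5) and (8), at every $p\in S^r$ with $W(p)<\eta$,

$$\nabla W(p)^{\mathrm T}u^r=\sum_{i=1}^n\bigl(2d_i(p)-b_i\bigr)u_i^r\le\sum_{i=1}^n\bigl(|b_i|-2|d_i(p)|\bigr)\,|u_i^r|\le0. \tag{9}$$

Suppose that $W(p^r)<\eta$. Then $W$ cannot reach the value $\eta$ on $S^r$, because by (9) it would be nonincreasing up to the first point where it did. So (9) holds on all of $S^r$, and

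$$W(p^{r+1})\le W(p^r)<\eta .$$

By (8), $W(p^r)<\eta$ for some $r$. From that index on, $\{W(p^r)\}$ is nonincreasing, and so by (8) it tends to zero. Thus $G_y(p^r)\to0$, and Lemma 1 gives $x(p^r)\to y$. □

The main theorem now follows.

**Proposition 2.** *Let Assumptions A, B and C hold, and let $\{p^r\}$ be generated by the relaxation iteration. Then (1) has a unique optimal solution $x^*$, and*

$$x(p^r)\to x^*,\qquad q(p^r)\to-f(x^*)=\inf_p q(p).$$

**Proof.** Take $y$ from Proposition 1 and let $b=Ey$, so that $d(p^r)\to b$ by (2). For each $s$, let $r\to\infty$ in (4) through the iterations at which $s$ is selected. This gives $|b_s|\le\delta|b_s|$, so $b_s=0$. Hence $y$ is feasible, and by (7),

$$f(y)+q(p^r)=G_y(p^r)\to0 .$$

By (3), every feasible $z$ satisfies $f(z)\ge-\lim_{r}q(p^r)=f(y)$, and every $p$ satisfies $q(p)\ge-f(y)$. So $y$ is optimal and $-f(y)=\inf q$. Strict convexity makes $y$ the only optimal solution. □

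In view of the remark following Assumption C, Proposition 2 contains both Propositions 1 and 2 of [9]. The strong convexity and the limit on the growth of the cycles, assumed in the second of these, are not needed. Since $q$ is continuous, it also follows that every limit point of $\{p^r\}$ solves the dual problem.
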